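\documentclass[onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{dfn}{Definition}
\newcommand{\lin}{\mathrm{lin}}
\begin{document}

\title{On deciding whether local keys increase secrecy capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that no algorithm can tell whether keys generated at non-source nodes increase the secrecy capacity of a network. This holds for a single unicast on an acyclic network with unit capacity links, any one of which may be wiretapped. From any acyclic network coding instance with $m$ unit links and symmetric capacity $\rho$, we build such a network whose secrecy capacity exceeds the source-only value by exactly $\max\{\rho-1,0\}/(m+2+\rho)$. Undecidability then follows from a theorem of Chen on index coding. We also obtain networks in which linear codes gain nothing from local keys, while nonlinear codes come arbitrarily close to the min-cut.
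\end{abstract}

\section{Introduction}
In secure network coding, as formulated by Cai and Yeung \cite{CY02}, a source sends a message across a network and must hide it from a wiretapper who reads an unknown set of links. Suppose that all links have unit capacity, that any $z$ of them may be read, and that the min-cut from the source to the destination is $C\ge z$. If only the source generates randomness, the secrecy capacity is $C-z$ \cite{CY02}. If other nodes may also generate randomness, which we call \emph{local keys}, the secrecy capacity $C_s$ can be larger \cite{CY07}. For $z=1$ it lies between $C-1$ and $C$. Huang, Ho, Langberg and Kliewer \cite{HHLK12,HHLK18} showed that deciding whether it reaches the upper end of this interval is as hard as multiple-unicast network coding.

This paper asks about the lower end: given a network, do local keys help at all? The question requires neither an optimal code nor the value of the capacity, so one might expect a graph-theoretic answer. We show that it is undecidable, for acyclic networks and every fixed $z\ge1$, under perfect, strong or weak secrecy (Theorem~\ref{th:und}). The main step is a reduction, for $z=1$, that expresses $C_s$ exactly in terms of the symmetric capacity of an arbitrary acyclic network coding instance (Theorem~\ref{th:main}). We combine it with the recent theorem of Chen \cite{Chen} that strict improvability of an index code is undecidable. Combined instead with the separation of Blasiak, Kleinberg and Lubetzky \cite{BKL}, it gives networks with $z=1$ in which linear codes achieve exactly $C-1$ and nonlinear codes achieve nearly $C$ (Theorem~\ref{th:lin}). No larger gap is possible.

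Schemes that inject and cancel keys inside the network were studied by Cui, Ho and Kliewer \cite{CHK}. The reverse edge cut-set bound of \cite{HHLK14} gives a computable necessary condition for local keys to help, and Chaudhuri, Langberg and Effros \cite{CLE} found the capacity in terms of cuts when a single node generates all the keys. By Theorem~\ref{th:und}, no computable condition is both necessary and sufficient in general.

The closest earlier work is the reduction of \cite{HHLK12,HHLK18}, which develops the idea of Chan and Grant \cite{CG} that secrecy can force keys to be delivered across an embedded network. We borrow from \cite{HHLK12} the cancellation and replacement of keys, and the use of an outer channel code in the converse. Our reduction differs in two ways. First, the embedded network has no capacity of its own, since keys delivered for free would be useful at any positive rate. Its links lie on the paths that carry the message, and are arranged so that giving up message rate $\varepsilon$ frees capacity $\varepsilon$ on all of them at once. Local keys then help precisely when they repay this loss. Second, the converse in \cite{HHLK12} treats codes that meet the min-cut, for which the relevant inequalities are asymptotically tight. Ours must give the exact capacity when it lies below the min-cut.

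\section{Model}
A network is a finite directed acyclic graph, possibly with parallel links. In a code of length $n$, each link carries $n$ bits.

In the secure problem, a source $S$ sends a uniform bit string $M$ to a destination $D$. Every node has private randomness, independent across nodes and independent of $M$. The signals leaving a node are functions of its incoming signals and its randomness, and also of $M$ if the node is $S$. Let $X(\mathcal A)$ denote the signals on a set $\mathcal A$ of links. Perfect, strong and weak secrecy require, respectively,
\[
I(M;X(\mathcal A))=0,\qquad I(M;X(\mathcal A))\to0,\qquad n^{-1}I(M;X(\mathcal A))\to0
\]
for every $\mathcal A$ of size at most $z$. A rate $R$ is feasible if there is a sequence of codes with $n\to\infty$, $H(M)/n\to R$ and vanishing error probability that meets the chosen requirement. The secrecy capacity $C_s$ is the supremum of the feasible rates. Unless stated otherwise, $z=1$.

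A \emph{network coding instance} $\mathcal N$ is a network with $m$ links, independent uniform messages at nodes $S_1,\dots,S_J$, and $K\ge1$ demands. Demand $i$ asks a node $T_i\ne S_{\sigma(i)}$ to decode message $\sigma(i)$. Multiple unicast is the case in which $\sigma$ is a bijection. Codes for $\mathcal N$ are deterministic and have no secrecy constraint. The \emph{symmetric capacity} $\rho$ is the supremum of the rates at which all messages can be sent simultaneously with vanishing error probability. Clearly $\rho\le m$.

In a \emph{linear} code, each link carries $n$ symbols of a finite field, messages and randomness are uniform vectors over that field, and all encoding maps are linear. Rates are then counted in symbols. We write $\rho^{\lin}$ for the supremum of symmetric rates of zero-error linear codes, and $C_s^{\lin}$ for the supremum of rates of zero-error, perfectly secret linear codes. Both suprema range over all lengths and all finite fields.

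\section{Main Result}
In the following construction, a label on an arrow names the signal on that link.

\begin{dfn}\label{def}
Let $\mathcal N$ be a network coding instance and let $L,q$ be positive integers. Put $\ell=L+m$ and $\nu=\ell+K$. Enlarge $\mathcal N$ by two nodes $B_0,T_0$ and $L$ parallel links from $B_0$ to $T_0$, numbered $1,\dots,L$. Number the original links $L+1,\dots,\ell$ so that the links entering any node precede those leaving it.

The network $\mathcal G(\mathcal N,L,q)$ has nodes $S,S',P,D$, links $(P,S')$ and $(P,D)$, and $q\ell+1$ parallel links from $S$ to $S'$. It also has $q$ \emph{branches}, which share only these four nodes. Each branch is built from its own copy of the enlarged $\mathcal N$ as follows.
\begin{enumerate}
\item For $j=1,\dots,\ell$, create a path, called lane $j$,
\[
S'\xrightarrow{\ u_j\ }v_{j,1}\longrightarrow v_{j,2}\xrightarrow{\ x_j\ }v_{j,3}\longrightarrow v_{j,4}\xrightarrow{\ y_j\ }D .
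\]
\item Create the \emph{shift links} $(v_{j,1},v_{j+1,4})$ for $j<\ell$, and $(v_{\ell,1},T_0)$.
\item Replace link $j=(w,w')$ of the enlarged $\mathcal N$ by the two links $(w,v_{j,2})$ and $(v_{j,3},w')$.
\item For $a=1,\dots,J$, create a node $B_a$ and a link $(B_a,S_a)$.
\item For $i=1,\dots,K$, create nodes $E_i,F_i$, two parallel links from $S$ to $E_i$, the links
\[
E_i\xrightarrow{\ c_i\ }F_i,\qquad T_i\xrightarrow{\ d_i\ }F_i,\qquad F_i\xrightarrow{\ e_i\ }D,
\]
and the links $(B_0,E_i)$, $(B_{\sigma(i)},E_i)$, $(T_0,F_i)$ and $(P,F_i)$.
\end{enumerate}
\end{dfn}

The network is acyclic: list $S,P,S'$, the $v_{j,1}$ and the $B_a$ first, then the remaining nodes of the subdivided instances in topological order, and then the $v_{j,4}$, the $E_i$, the $F_i$ and $D$. The lanes and the paths through the $E_i$ give $q\nu$ link-disjoint paths from $S$ to $D$. Removing the links carrying the $y_j$ and $e_i$ separates $D$ from $S$. Hence the min-cut is $C=q\nu$.

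\begin{theorem}\label{th:main}
Let $\mathcal N$ be an acyclic network coding instance with symmetric capacity $\rho$. If any one link of $\mathcal G(\mathcal N,L,q)$ may be wiretapped, then under perfect, strong or weak secrecy
\begin{align}\label{formula}
C_s\ \ge\ C-\min\Big\{1,\ \frac{q}{L+1+\rho}\Big\},\qquad\text{with equality if } L\ge\rho+1 .
\end{align}
The same statement holds with $C_s^{\lin}$ and $\rho^{\lin}$ in place of $C_s$ and $\rho$. In particular, for $L=m+1$ and $q=m+3$ the network has size polynomial in that of $\mathcal N$, and
\[
C_s=C-1+\frac{\max\{\rho-1,0\}}{m+2+\rho}.
\]
Local keys therefore help in this network if and only if $\rho>1$.
\end{theorem}

The converse uses the following lemma. It is the outer code argument of \cite{HHLK12}, together with compression on each link.

\begin{lemma}\label{lem}
Let $W,b_1,\dots,b_J$ be independent finite random variables, and attach a variable $x_j$ to each link $j$ of $\mathcal N$. Say that a node $w$ sees $W$, the $b_a$ with $S_a=w$, and the $x_j$ on its incoming links. Suppose that each $x_j$ is a function of what the tail of link $j$ sees, and that $d_i$ is a function of what $T_i$ sees. If $H(x_j|W)\le h$ for all $j$, then
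\[
\min_i I(b_{\sigma(i)};d_i|W)\le\rho h .
\]
If $W,b_1,\dots,b_J$ are uniform vectors and the functions are linear, then $\rho$ may be replaced by $\rho^{\lin}$.
\end{lemma}
\begin{proof}
We may assume that the minimum is positive. Let $r>0$ be smaller than it, and let $\eta>0$. Give all nodes a sequence of $t$ independent copies of $W$. Give source $a$ a random codebook of $2^{\lfloor tr\rfloor}$ words of length $t$, with entries drawn independently from the law of $b_a$. Apply the given functions coordinatewise to the transmitted words. Averaged over the codebooks, the $t$ coordinates are independent copies of the original variables.

With probability tending to one, the sequence for link $j$ is among the at most $2^{t(h+\eta)}$ sequences that are conditionally typical given the $W$-sequence. The link sends its index in that set. Node $T_i$ then decodes by joint typicality with vanishing error probability, because $r<I(b_{\sigma(i)};d_i,W)$. Fixing a good $W$-sequence and good codebooks gives deterministic codes for $\mathcal N$. Thus $r/(h+\eta)\le\rho$, and the first claim follows.

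In the linear case, measure entropy in field symbols and set $W=0$. Each $x_j$ then lies in a space of dimension at most $h$. The map from $b_{\sigma(i)}$ to $d_i$, taken modulo the span of the contributions of the other sources, has rank $I(b_{\sigma(i)};d_i|W)$. Let $r$ be the least of these ranks. Over a large enough extension field, each demanded source has an $r$-dimensional subspace on which all of its maps are injective. Restricting to these subspaces gives a zero-error linear code of symmetric rate at least $r/h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Converse.} Assume $L\ge\rho+1$. It suffices to treat weak secrecy. Consider a code of length $n$ from a sequence achieving rate $R$. We divide all entropies by $n$, so that every signal has entropy at most 1.

We will use secrecy only on the links carrying the $c_i$. The joint law of $M$ and these signals does not involve the randomness of any node other than $S$, the $E_i$ and the $B_a$, $0\le a\le J$. We therefore fix the randomness of all other nodes at values that do not increase the error probability. In particular, the signals sent by $P$ become constants.

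Let $W$ consist of $M$, all signals sent by $S$, and the randomness of all the nodes $E_i$, regarded as random encoding tables. Let $Y_t$ be the $\nu$ signals that enter $D$ from branch $t$, and put
\[
\bm Y=(Y_1,\dots,Y_q),\qquad \varepsilon_t=\nu-I(W;Y_t)\ge0 .
\]
Number the branches so that $\varepsilon=\varepsilon_1$ is the smallest of the $\varepsilon_t$.

We now work in branch 1. Write $Y=Y_1=(y_1,\dots,y_\ell,e_1,\dots,e_K)$. Let $b_a$ be the tuple of signals sent by $B_a$, and let $b=(b_0,\dots,b_J)$. The variables $W,b_0,\dots,b_J$ are independent, and every $u_j$ is a function of $W$. Write $u^j=(u_1,\dots,u_j)$, and define $x^j$ and $y^j$ likewise. Definition~\ref{def} gives the following dependencies.
\begin{itemize}
\item[(a)] $x_j$ and $y_j$ are functions of $(u^j,b)$.
\item[(b)] $y_j$ is a function of $(u^{j-1},x_j)$.
\item[(c)] $x^L$ is a function of $(u^L,b_0)$. The $x_j$ with $j>L$ and the $d_i$ are functions of $(u^\ell,b_1,\dots,b_J)$.
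\item[(d)] $c_i$ is a function of $(W,b_0,b_{\sigma(i)})$, and $e_i$ is a function of $(c_i,d_i,x^L,u_\ell)$.
\end{itemize}

We first bound the key information on each lane. Fix $j$, and let $Q$ be any function of $(u^{j-1},b)$ such that $(u^{j-1},Q)$ determines $y^{j-1}$. Put $\Lambda=(x_j,y_{j+1},\dots,y_\ell,e_1,\dots,e_K)$, a tuple of $\nu-j+1$ signals. By (b), $(u^{j-1},Q,\Lambda)$ determines $Y$. Hence
\begin{align*}
\nu-\varepsilon=I(W;Y)&\le I(W;u^{j-1},Q)+I(W;\Lambda|u^{j-1},Q)\\
&\le I(W;u^{j-1}|b)+H(\Lambda)-H(\Lambda|W,Q)\\
&\le (j-1)+(\nu-j+1)-H(\Lambda|W,Q),
\end{align*}
where the second line uses the independence of $W$ and $b$, and the fact that $W$ determines $u^{j-1}$. Since $(W,Q,\Lambda)$ determines $(x_j,Y)$, we obtain
\begin{align}\label{lane}
H(x_j,Y|W,Q)\le\varepsilon .
\end{align}

Put $\delta=H(Y|W,x^L)\ge0$. For $j\le L$, the choice $Q=x^{j-1}$ is allowed by (a) and (b). As $H(Y|W,x^j)\ge\delta$, the bound (\ref{lane}) gives $H(x_j|W,x^{j-1})\le\varepsilon-\delta$. Summing over $j\le L$,
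\begin{align}\label{first}
H(x^L|W)\le L(\varepsilon-\delta).
\end{align}
For $j>L$, the choice $Q=(x^L,y^{j-1})$ is allowed by (a). By (c), $x_j$ and $x^L$ are independent given $W$. So
\[
H(x_j|W)=H(x_j|W,x^L)\le H(y^{j-1}|W,x^L)+H(x_j|W,Q)\le\delta+\varepsilon .
\]
The signals $x_{L+1},\dots,x_\ell$ and $d_1,\dots,d_K$ thus satisfy the hypotheses of Lemma~\ref{lem} with $h=\varepsilon+\delta$. Choose a demand $i$ with
\begin{align}\label{second}
I(b_{\sigma(i)};d_i|W)\le\rho(\varepsilon+\delta).
\end{align}

Next we bound what the branch delivers when $c_i$ is known. Let $Y'$ be $Y$ without $e_i$, and put $\Omega=(u^\ell,x^L,d_i,Y')$. By (d), $(c_i,\Omega)$ determines $Y$, and
\begin{align}\label{split}
I(W;Y|c_i)\le I(W;\Omega|c_i)\le I(W,c_i;\Omega)\le I(W;\Omega)+I(b_0,b_{\sigma(i)};\Omega|W).
\end{align}
The tuple $\Omega$ is a function of $b$ and of the $\nu-1$ signals $u_1,\dots,u_\ell$ and $c_{i'}$, $i'\ne i$. Since $b$ is independent of $W$, it follows that $I(W;\Omega)\le\nu-1$. For the last term of (\ref{split}),
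\begin{align*}
I(b_0,b_{\sigma(i)};\Omega|W)&\le I(b_0,b_{\sigma(i)};d_i|W)+H(x^L|W)+H(Y'|W,x^L)\\
&\le\rho(\varepsilon+\delta)+L(\varepsilon-\delta)+\delta\\
&\le(L+\rho)\varepsilon .
\end{align*}
The second line uses (\ref{first}), (\ref{second}) and the independence of $b_0$ from $(W,b_{\sigma(i)},d_i)$. The third uses $L\ge\rho+1$. This is the purpose of the first $L$ lanes: they lose at least as much from $\delta>0$ as the rest of the branch can gain. We have shown that
\begin{align}\label{branch}
I(W;Y_1|c_i)\le\nu-1+(L+\rho)\varepsilon .
\end{align}

Finally we combine the branches. By Fano's inequality and the secrecy of $c_i$,
\begin{align}\label{fano}
R-o(1)\le I(W;\bm Y)\qquad\text{and}\qquad R-o(1)\le I(W;\bm Y|c_i).
\end{align}
Given $W$, the tuples $(c_i,Y_1),Y_2,\dots,Y_q$ are independent. With $\Gamma=L+1+\rho$, the chain rule and (\ref{branch}) give
\begin{align}
I(W;\bm Y)&\le\sum_t I(W;Y_t)\le C-q\varepsilon,\label{A}\\
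I(W;\bm Y|c_i)&\le I(W;Y_1|c_i)+\sum_{t>1}I(W;Y_t)\le C-1+(\Gamma-q)\varepsilon .\label{B}
\end{align}
If $\Gamma\le q$, the right side of (\ref{B}) is at most $C-1$. If $\Gamma>q$, the right side of (\ref{A}) is at most $C-q/\Gamma$ when $\varepsilon\ge1/\Gamma$, and that of (\ref{B}) is at most $C-q/\Gamma$ when $\varepsilon\le1/\Gamma$. Hence $R\le C-\min\{1,q/\Gamma\}$. For a linear code the argument is the same, with the fixed randomness set to zero, entropies measured in field symbols, and the linear part of Lemma~\ref{lem} used in (\ref{second}).

\medskip
\emph{Achievability.} Rate $C-1$ is achieved by a linear code with perfect secrecy \cite{CY02}. To approach $C-q/\Gamma$, take a code for $\mathcal N$ of length $s$ with $r$-bit messages, and put $n=(L+1)s+r$. Call the first $s$ bits of an $n$-bit string its \emph{prefix} and the rest its \emph{suffix}. Forwarded bits keep their positions, and unused positions are set to zero.

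All keys below are uniform and independent. Node $P$ sends one $n$-bit key $Z$ on all of its links. Node $S$ draws an $n$-bit key $Z'$. In each bundle of parallel links leaving $S$, one link carries $Z'$ and the others carry strings with $Z'$ added. In this way $S$ delivers $q\ell$ strings to $S'$ and one string to each $E_i$. Each branch then operates as follows.
\begin{enumerate}
\item Node $S$ draws an $s$-bit key $U$. Node $B_0$ draws an $Ls$-bit key $V_0$, and each $B_a$ with $a\ge1$ draws an $r$-bit key $V_a$, which it sends to $S_a$. Node $E_i$ is sent $V_0$ and $V_{\sigma(i)}$.
\item Node $S$ delivers $n$-bit strings $N_1,\dots,N_\ell$ to $S'$, and $M_i+(U,0,0)$ to $E_i$. The prefix of $N_\ell$ is $U$. All other bits of the $N_j$ and $M_i$ are distinct message bits.
\item Node $S'$ sends $u_j=N_j+Z$. The suffix of $u_j$ travels along lane $j$ to $D$. Its prefix takes the shift link, and so reaches $D$ as the prefix of $y_{j+1}$ if $j<\ell$, and reaches $T_0$ if $j=\ell$.
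\item The prefix of every $x_j$ is now free, and serves as link $j$ of the enlarged $\mathcal N$. Node $v_{j,3}$ forwards it only to the head of that link. The first $L$ lanes carry $V_0$ to $T_0$. The other lanes run the code for $\mathcal N$ on $V_1,\dots,V_J$, and $T_i$ sends its estimate $\hat V_i$ of $V_{\sigma(i)}$ to $F_i$.
\item Node $T_0$ sends the prefix of $u_\ell$, followed by $V_0$, to each $F_i$. Using $Z$, node $F_i$ recovers $U$. The remaining signals are
\[
c_i=M_i+(U,V_0,V_{\sigma(i)}),\qquad e_i=c_i-(U,V_0,\hat V_i)+Z .
\]
\end{enumerate}
Since $D$ knows $Z$, it recovers all message bits unless the code for $\mathcal N$ fails in one of the $q$ branches. On every link, any message bits are added to distinct bits of a uniform key that is independent of everything else in that signal. This key is $Z'$ on the links leaving $S$, it is $(U,V_0,V_{\sigma(i)})$ for $c_i$, and it is $Z$ elsewhere. Secrecy is therefore perfect, whether or not the code for $\mathcal N$ makes errors. Each branch carries $\nu n-s$ message bits, so the rate is
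\[
C-\frac{qs}{n}=C-\frac{q}{L+1+r/s}.
\]
Letting $r/s\to\rho$ with vanishing error probability proves (\ref{formula}). If the code for $\mathcal N$ is linear, the same scheme over its field is linear.
\end{proof}

Theorem~\ref{th:main} carries over to any number of wiretapped links.

\begin{lemma}\label{lem:z}
Let $L\ge\rho+1$, and add $z-1$ links from $S$ to $D$ to $\mathcal G=\mathcal G(\mathcal N,L,q)$. Under each of the three secrecy requirements, the new network with $z$ wiretapped links has the same secrecy capacity as $\mathcal G$ with one.
\end{lemma}
\begin{proof}
For the converse, let the wiretapper read $c_i$ and the signals $X_0$ on the new links. As $M$ and $X_0$ are parts of $W$, we have $I(M;\bm Y|X_0)\le I(W;\bm Y)$ and $I(M;\bm Y|c_i,X_0)\le I(W;\bm Y|c_i)$. So (\ref{fano}) still holds, and the rest of the argument is unchanged.

For achievability, the rate given by the min-cut minus $z$ is the same as before and is achieved by \cite{CY02}. For the other rate in (\ref{formula}), use the scheme above and the new links to send a uniform string $\Xi$, which has $(z-1)n$ more bits than the former message. Every signal is the sum of a linear function of $\Xi$ and a function of the keys. The keys $Z$ and $Z'$ enter all signals linearly.

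Any set of $z$ links contains a link of $\mathcal G$. If one of its links carries no bits of $\Xi$, then $\Xi$ appears on at most $z-1$ of them. If one of its links is masked by $Z$ or $Z'$, replace that key by its sum with the bits of $\Xi$ on the link. This preserves the joint law of $\Xi$ and the keys, removes $\Xi$ from that link, and leaves the other signals in the same form. Otherwise all of its links in $\mathcal G$ carry signals $c_i$. These are linear in all keys, so the same substitution can be made in $(U,V_0,V_{\sigma(i)})$. In each case, the conditional law of the observation given $\Xi$ depends only on a space of linear forms in $\Xi$ of dimension at most $(z-1)n$.

We finish with coset coding, as in \cite{CY02}. The number of these spaces does not depend on $n$. A greedy choice therefore gives a matrix $G$ of full row rank, with $(z-1)n+O(1)$ fewer rows than columns, whose row space meets each of them only in zero. The source draws $\Xi$ uniformly subject to $G\Xi=M$. Secrecy is perfect, and the limiting rate is that of the original scheme.
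\end{proof}

For the applications we use index coding. A server holds $J$ messages of equal length and broadcasts to receivers. Each receiver knows some of the messages and demands one that it does not know. The broadcast rate $\beta\ge1$ is the infimum, over zero-error codes, of the ratio of broadcast length to message length. Let $\lambda$ be the same infimum over vector linear codes on all finite fields. We need two results.
\begin{itemize}
\item Given an index coding instance and a positive integer $k$, deciding whether $\beta<k$ is complete for the recursively enumerable (r.e.) sets. This remains so for instances with $\lambda=k$ \cite[Theorem 9 and Section 1]{Chen}.
\item The ratio $\lambda/\beta$ is unbounded over index coding instances \cite[Theorem 1.2 and Section 6]{BKL}.
\end{itemize}
Given an index coding instance and $k$, form the usual network coding instance $\mathcal N_k$. Every source is joined to a node $w$, the node $w$ is joined to a node $w'$, and $w'$ is joined to every receiver. Each source is also joined to the receivers that know its message. Each of these connections consists of $k$ parallel links. Then
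\begin{align}\label{index}
\rho=k/\beta,\qquad\rho^{\lin}\le k/\lambda .
\end{align}
Indeed, any index code can be run on $\mathcal N_k$, so $\rho\ge k/\beta$. Conversely, a code for $\mathcal N_k$ of length $n$ with messages of length $r$ gives an index code of length $kn$, which is linear if the network code is. Errors are removed by a standard covering argument (see \cite{LE}). If at least half of all message tuples are decoded correctly, then $Jr+1$ random translates of this set cover all $2^{Jr}$ tuples with positive probability. The server names a translate containing its tuple, at a cost of $O(\log r)$ bits, and encodes the shifted tuple. This proves (\ref{index}).

\begin{theorem}\label{th:und}
Fix an integer $z\ge1$ and a rational $\theta\in[0,1)$. Given an acyclic single-unicast network with unit capacity links, any $z$ of which may be wiretapped, it is undecidable whether $C_s>C-z+\theta$. This holds under perfect, strong or weak secrecy, and under weak secrecy the problem is r.e.-complete. In particular, taking $\theta=0$, it is undecidable whether local keys increase the secrecy capacity. For $z=1$ and $\theta=0$, this remains true on networks promised to satisfy $C_s^{\lin}=C-1$.
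\end{theorem}
\begin{proof}
Given an index coding instance and $k$, let $m$ be the number of links of $\mathcal N_k$. Choose $L\ge m+1$ such that $q=(1-\theta)(L+2)$ is an integer, and add $z-1$ links from $S$ to $D$ to $\mathcal G(\mathcal N_k,L,q)$. Let $C$ be the min-cut of the resulting network. By Theorem~\ref{th:main}, Lemma~\ref{lem:z} and (\ref{index}),
\[
C_s-(C-z)=\max\Big\{0,\ 1-\frac{(1-\theta)(L+2)}{L+1+k/\beta}\Big\}.
\]
This exceeds $\theta$ if and only if $\beta<k$, so the problem is r.e.-hard. If $z=1$, $\theta=0$ and $\lambda=k$, then $\rho^{\lin}\le1$, and Theorem~\ref{th:main} gives $C_s^{\lin}=C-1$.

It remains to show that the problem is r.e. under weak secrecy. Let $Y_D$ denote all signals entering $D$. We claim that $C_s>R$ if and only if some code with rational encoding probabilities satisfies
\[
I(M;Y_D)-\max_{|\mathcal A|\le z}I(M;X(\mathcal A))>nR .
\]
Necessity follows from Fano's inequality and continuity. For sufficiency, repeated use of the code forms a memoryless channel with input $M$, one legitimate output and finitely many wiretap outputs. The left side is a weakly secret achievable rate per use of this channel \cite{LKPS}. Such codes can be enumerated, and a true strict inequality can be confirmed by a finite computation.
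\end{proof}

\begin{theorem}\label{th:lin}
For every $\eta>0$ there is an acyclic single-unicast network with unit capacity links, any one of which may be wiretapped, such that $C_s^{\lin}=C-1$ and, under perfect secrecy, $C_s>C-\eta$.
\end{theorem}
\begin{proof}
Take an index coding instance with $\lambda/\beta>8/\eta$, and let $k=\lfloor\lambda\rfloor\ge\lambda/2$. By (\ref{index}), $\mathcal N_k$ has $\rho^{\lin}\le1$ and $\rho>4/\eta$. Apply Theorem~\ref{th:main} with $L=2$ and $q=4$. Since $L\ge\rho^{\lin}+1$ and $q\ge L+1+\rho^{\lin}$, we get $C_s^{\lin}=C-1$. The lower bound in (\ref{formula}) needs no condition on $L$, and gives $C_s\ge C-4/(3+\rho)>C-\eta$.
\end{proof}

The min-cut of our networks grows with the embedded instance. We do not know whether the usefulness of local keys is decidable for $z=1$ and a fixed min-cut $C\ge2$.

\end{document}
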